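# Bandits with Switching Costs: How Much Randomness Must the Arms Share?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-armed bandit problem with switching costs when the losses come from a known distribution, and ask how closely the actions must be coordinated for the problem to be hard. The $T^{2/3}$ lower bound of Dekel, Ding, Koren and Peres adds one random walk, with $T$ independent increments, to the losses of all $k$ actions. We prove that a shared source of nearly this size is unavoidable. If the actions are independent, the worst-case regret is $\Theta(\sqrt{kT})$, however each action behaves over time. If they are independent given a seed of $H\le T$ bits, it is $\widetilde O(\sqrt{kT}+k^{1/3}T^{2/3}(H/T)^{1/6})$. For adversaries that keep the expected gaps between actions fixed, we determine the entire tradeoff, which is $\widetilde\Theta(\sqrt{kT}+(kHT)^{1/3})$. Our main tool is a nonlinear, exactly unbiased estimator that compares two actions with a single switch.

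## 1 Introduction

In the multi-armed bandit problem with switching costs, a player spends $T$ rounds choosing among $k$ actions, where $2\le k\le T$. A table of losses $L_t(i)\in[0,1]$ is fixed beforehand. On round $t$ the player picks an action $X_t$, pays $L_t(X_t)$, and sees only that number. Every change of action costs one more unit. With $X_0=0$, the player's *regret* is
$$
R=\sum_{t=1}^T\big(L_t(X_t)+\mathbf 1_{X_t\ne X_{t-1}}\big)-\min_{i\in[k]}\sum_{t=1}^TL_t(i).
$$

For example, consider a buyer who changes suppliers and then sees a lower price. The new supplier may be cheaper, or the whole market may have moved. Separating these explanations takes repeated changes of supplier. Now suppose that the suppliers operate in unrelated markets. Their prices may be just as erratic, and it is not obvious that the buyer is any better off.

The worst-case regret is well understood. Without switching costs it is $\Theta(\sqrt{kT})$ (Auer et al., 2002; Audibert and Bubeck, 2009). With them, Arora et al. (2012) obtained $\widetilde O(k^{1/3}T^{2/3})$. Cesa-Bianchi et al. (2013) matched the exponent $2/3$ using unbounded losses, and Dekel et al. (2014) did so with bounded losses by introducing the multi-scale random walk. Recently, Gan (2026) found the exact order, $k^{1/3}T^{2/3}/\log^{2/3}(2+T/k)$.

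Each of these $T^{2/3}$ lower bounds uses a random table whose law may be announced to the player, and each adds a common random process to all actions. At the other extreme, i.i.d. losses allow $\widetilde O(\sqrt{kT})$ regret with very few switches (Cesa-Bianchi et al., 2013). Work on restless bandits allows dependence over time, under Markov or mixing assumptions (Ortner et al., 2012; Grünewälder and Khaleghi, 2019). We leave the dependence over time unrestricted and limit only the dependence *between actions*.

Formally, an *adversary* is a law for the table $L$, and the player knows this law. (Some such knowledge is necessary, since a deterministic table trivially has independent actions.) The adversary *shares $H$ bits* if there is a discrete random variable $S$, with entropy at most $H$ bits, given which the sequences $L_{1:T}(1),\dots,L_{1:T}(k)$ are independent. This is an entropy version of Wyner's (1975) common information. The *seed* $S$ is hidden from the player, and each action may use unlimited private randomness. Define
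$$
V(H)=\sup_{\text{adversaries sharing }H\text{ bits}}\ \ \inf_{\text{players}}\ \mathbb E[R].
$$
Throughout, $\lambda=\log_2(2T)$, and $\lesssim$ hides an absolute constant.

### 1.1 Our Results

When the actions are independent, switching costs do not change the order of the worst-case regret.

**Theorem 1.** $V(0)=\Theta(\sqrt{kT})$.

Our main result shows that the rate $T^{2/3}$ requires a great deal of coordination.

**Theorem 2.** For $0\le H\le T$,
$$
V(H)\lesssim\lambda\sqrt{kT}+\lambda^{1/3}k^{1/3}T^{2/3}(H/T)^{1/6}.
$$

Thus, for $k\le T^{1-\Omega(1)}$, every adversary that forces regret $\widetilde\Omega(k^{1/3}T^{2/3})$ needs $\widetilde\Omega(T)$ shared bits. This is nearly one bit per round, and far more than one for each switch the player can afford.

An adversary has *fixed gaps* if there is a random vector $\mu$ with
$$
\mathbb E[L_t(j)-L_t(i)\mid\mu,L_{1:t-1}]=\mu_j-\mu_i\qquad\text{for all }t,i,j.
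$$
The adversary of Dekel et al. has this form, apart from rare clipping. Let $V_{\rm gap}(H)\le V(H)$ be the supremum restricted to such adversaries. For this class we find the value of every amount of shared randomness, up to logarithmic factors.

**Theorem 3.** For $0\le H\le T$,
$$
\sqrt{kT}+\frac{(kHT)^{1/3}}{\lambda}\ \lesssim\ V_{\rm gap}(H)\ \lesssim\ \sqrt{\lambda kT}+(\lambda^2kHT)^{1/3}.
$$

In particular, the first $\sqrt{kT}$ shared bits are essentially useless to an adversary with fixed gaps. For these three classes we know of no earlier upper bound better than the worst-case rate. We do not determine $V(H)$ for unrestricted adversaries at intermediate $H$. There, Theorems 2 and 3 place the exponent of $H/T$ between $1/6$ and $1/3$.

The closest earlier algorithm is that of Gan (2026). It compares two actions across a random switching time with a fixed linear filter, and feeds the comparisons to the Tsallis update of Audibert and Bubeck (2009) and Zimmert and Seldin (2021). It also offsets part of the variance by leaving an action after a large loss. We use the same architecture, and our Lemma 1 is a form of Gan's "detour" identity. The linear filter gains a logarithmic factor. Our polynomial gains come from different estimators, whose variance can be charged to information about the seed. The accounting by the chain rule resembles the conditioning argument of Raghavendra and Tan (2012).

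Section 2 describes the player, and Section 3 builds the main estimator. Section 4 proves the theorems, and Section 5 gives some consequences.

## 2 Constructing the Player

The player works in blocks, as shown in Fig. 1. In each block it follows one action, except during a short *duel* with a challenger.

> **Input:** a power of two $B\le T$, a rate $0<\gamma\le1/3000$, and a probe (Definition 1).
>
> Set $\eta=\gamma/(B\sqrt k)$. Let $\mathcal P$ be the set of distributions on $[k]$ with all entries at least $1/(kB^2)$. Start with $p$ uniform. In each complete block of $B$ rounds:
>
> 1. For each $j$, let $d_j$ be the largest power of two not exceeding $B\min\{1,\sqrt{kp_j}\}$.
> 2. Draw $i\sim p$. Independently, select the challenger $j$ with probability $p_jB/(3d_j)$, and no challenger with the remaining probability.
> 3. If there is a challenger $j\ne i$, cut the block into intervals of length $d=d_j$ and pick one, $I$, uniformly. Hold a duel on $I$: by a fair coin, run either the bet or the probe.
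> 4. Play $i$ on all other rounds of the block.
> 5. Let $\hat\ell\in\mathbb R^k$ be zero, except that $\hat\ell_j=6Z/p_j$ if the probe was run and returned $Z$. Replace $p$ by
> $$\operatorname*{argmin}_{q\in\mathcal P}\ \eta\langle q,\hat\ell\rangle+\Phi(q,p),\qquad\text{where }\ \Phi(q,p)=\sum_a\frac{(\sqrt{q_a}-\sqrt{p_a})^2}{\sqrt{p_a}}.$$
>
> On any leftover rounds, repeat the last action.
>
> **Figure 1:** The player.

The definition of $\mathcal P$ ensures $d_j\ge1$. Step 2 is valid because
$$
\sum_jp_jB/d_j\le\sum_j\big(p_j+2\sqrt{p_j/k}\big)\le3.
$$

Within a duel, relabel $I=\{1,\dots,d\}$ with $d=2^n$, so that $n+1\le\lambda$. Write
$$
x_t=L_t(i),\qquad y_t=L_t(j),\qquad\Delta_t=y_t-x_t,
$$
and extend these sequences by zero outside $I$. A set used as a subscript denotes a sum, as in $\Delta_K=\sum_{t\in K}\Delta_t$. Let
$$
\mathcal E=\sum_K\Delta_K^2,
$$
where $K$ ranges over the dyadic subintervals of $I$, including $I$. Let $\mathcal F$ be the player's history at the start of the block, together with $(i,j,I)$.

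**The bet.** With probability $1/2$, set $K=I$. Otherwise choose a length uniformly from $1,2,4,\dots,d$, and let $K$ be a uniform dyadic subinterval of that length. Choose $s\in K$ uniformly. Pick one of the two actions by a fair coin and play it on $I$, with one exception: with probability equal to the loss observed on round $s$, play the other action on the rest of $K$.

**Lemma 1.** For every $x$ and $y$, the expected loss of the bet, excluding switching costs, is at most
$$
\frac{x_I+y_I}2+\frac14-\frac{\Delta_I^2+\mathcal E/\lambda}{8d}.
$$

*Proof.* Fix $K$ and $s$. On a round $t>s$ of $K$, action $i$ is played with probability $\frac12(1-x_s)+\frac12y_s=\frac12+\frac12\Delta_s$. The expected loss on that round is therefore $\frac12(x_t+y_t)-\frac12\Delta_s\Delta_t$. On the other rounds it is $\frac12(x_t+y_t)$. Averaged over $s$, the saving is
$$
\frac1{2|K|}\sum_{s<t\text{ in }K}\Delta_s\Delta_t=\frac{\Delta_K^2-\sum_{t\in K}\Delta_t^2}{4|K|}\ge\frac{\Delta_K^2}{4|K|}-\frac14.
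$$
Each $K$ is chosen with probability at least $|K|/(2\lambda d)$, and $I$ receives an additional $1/2$. ∎

The bet profits from large differences between the actions. The probe measures them.

**Definition 1** (*probe*). A probe plays $i$ and $j$ on $I$ according to a random schedule that does not depend on the losses. The schedule has at most one switch, and on each round it gives each action probability $1/2$. The probe returns a number $Z$ with $|Z|\le240d$ and $\mathbb E[Z\mid L,\mathcal F]=\Delta_I$.

## 3 The Estimator

A probe that switches once sees a prefix of $x$ and a suffix of $y$. To reduce variance, we would like to subtract predictions from these observations. However, the predictions themselves depend on when the switch occurred, which introduces bias. This section shows how to use them without any bias. Its statements hold for all $x,y\in[0,1]^I$.

### 3.1 Residuals

Let $z$ range over sequences with values in $[0,1]$ that vanish outside $I$.

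**Definition 2** (*residual*). A residual is a family of functions $r_t(z)$, $t\in\mathbb Z$, such that $r_t(z)-z_t$ does not depend on $z_t$, and $r_t\equiv0$ unless $2-2d<t<3d-1$.

Let $z^\tau$ be the sequence equal to $x_t$ for $t\le\tau$ and to $y_t$ for $t>\tau$. The player observes $z^\tau$ by moving from $i$ to $j$ after round $\tau$. Given a residual, draw $\tau$ uniformly from $\{1-2d,\dots,3d\}$ and set
$$
Z=5d\,D_\tau,\qquad D_\tau=r_{\tau+1}(z^\tau)-r_\tau(z^\tau).\tag{1}
$$

**Lemma 2.** For every residual, $\mathbb E_\tau[Z]=\Delta_I$ and $\mathbb E_\tau[Z^2]=5d\sum_\tau D_\tau^2$.

*Proof.* The sequences $z^{t-1}$ and $z^t$ differ only in coordinate $t$, so $r_t(z^{t-1})-r_t(z^t)=y_t-x_t$. Summing over $t$ and regrouping gives $\sum_\tau D_\tau=\Delta_I$. Both claims follow because $\tau$ takes $5d$ values. ∎

The residual $r_t(z)=z_t$ compares the two rounds next to the switch, and its second moment can be of order $d^2$. To do better, we need a residual that varies slowly with $t$.

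### 3.2 The Multi-scale Residual

For $0\le\ell\le n$ and $a\in\mathbb Z$, define a *window of level $\ell$* and its tent function by
$$
J=\{t\in\mathbb Z:|t-a2^\ell|<2^\ell\},\qquad\varphi_J(t)=\big(1-2^{-\ell}|t-a2^\ell|\big)_+.
$$
Note that $|J|<2^{\ell+1}$. Let $\mathcal J_\ell$ be the set of windows of level $\ell$. For every $t$,
$$
\sum_{J\in\mathcal J_\ell}\varphi_J(t)=1,\qquad\sum_{J\in\mathcal J_\ell}|\varphi_J(t+1)-\varphi_J(t)|=2^{1-\ell}.\tag{2}
$$

Suppose each window has a *predictor* $P_J(z)\in[0,|J\cap I|]$ that depends only on the coordinates of $z$ preceding $J$. Its error is $A_J(z)=z_J-P_J(z)$. Choose thresholds with $\theta_0\ge1$ and $\theta_\ell\le\theta_{\ell+1}\le\sqrt2\,\theta_\ell$. Let $\operatorname{clip}_\ell$ denote projection onto $[-2\theta_\ell,2\theta_\ell]$, and define
$$
r_t^0=A_{\{t\}},\qquad r_t^\ell=r_t^{\ell-1}+\sum_{J\in\mathcal J_\ell}\varphi_J(t)\operatorname{clip}_\ell\big(A_J-r_t^{\ell-1}\big).\tag{3}
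$$

The family $r^n$ is a residual. Indeed, $\varphi_J(t)>0$ implies $t\in J$, and then $A_J-z_t$ does not depend on $z_t$. By induction neither does $r^{\ell-1}_t-z_t$, so $z_t$ cancels inside every clip. Moreover, if $t\le2-2d$ or $t\ge3d-1$, no window containing $t$ meets $I$, and $r^n_t=0$.

The *multi-scale probe* tosses a fair coin. On heads it returns (1) with $r=r^n$. On tails it does the same with $x$ and $y$ exchanged, and negates the result. The two cases are symmetric, so we analyze the first.

Define
$$
A_J^*=\max_{\tau\ge\min J-1}|A_J(z^\tau)|,\qquad\Delta_J^*=\max_\tau\Big|\sum_{t\in J,\ t>\tau}\Delta_t\Big|.
$$
Every sequence in the first maximum agrees with $x$ before $J$. Hence
$$
A_J^*\le|x_J-P_J(x)|+\Delta_J^*,\qquad\text{and also}\qquad A_J^*\le|J|.\tag{4}
$$
Call $J\in\mathcal J_\ell$ *bad* if $A_J^*>\theta_\ell$. The next lemma bounds the cost of a bad window, no matter how badly it was predicted.

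**Lemma 3.** The multi-scale probe satisfies Definition 1, and
$$
\frac{\mathbb E_\tau[Z^2]}d\ \lesssim\ \sum_{J\in\mathcal J_n}\frac{\min\{A_J^*,\theta_n\}^2}{d}+\sum_{\ell=1}^n\frac{\theta_\ell^2}{2^\ell}\,\#\{J\in\mathcal J_\ell:J\text{ is bad}\}.
$$

*Proof.* Fix $\tau$, evaluate everything at $z^\tau$, and let $\nabla_\ell=|r^\ell_{\tau+1}-r^\ell_\tau|$. By (2), the map
$$
F_t(u)=u+\sum_{J\in\mathcal J_\ell}\varphi_J(t)\operatorname{clip}_\ell(A_J-u)
$$
is an average of the $1$-Lipschitz maps $u\mapsto u+\operatorname{clip}_\ell(A_J-u)$. It also satisfies $|F_{\tau+1}(u)-F_\tau(u)|\le4\theta_\ell2^{-\ell}$. Therefore
$$
\nabla_\ell\le\nabla_{\ell-1}+4\theta_\ell2^{-\ell}.\tag{5}
$$

Call a window *near* if it contains $\tau$ or $\tau+1$. Let $m\le n$ be the largest level such that no near window of level at most $m$ is bad. This level exists, since windows of level $0$ are never bad.

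For $\ell\le m$ and $t\in\{\tau,\tau+1\}$, we claim that
$$
r_t^\ell=\sum_{J\in\mathcal J_\ell}\varphi_J(t)A_J,\qquad|r_t^\ell|\le\theta_\ell.
$$
This is clear for $\ell=0$. If it holds for $\ell-1$, then $|A_J-r_t^{\ell-1}|\le2\theta_\ell$ for each near $J\in\mathcal J_\ell$. No clipping then occurs in (3), and the claim holds for $\ell$. By (2), it follows that
$$
\nabla_m\le2^{1-m}\max_{\text{near }J\in\mathcal J_m}\min\{A_J^*,\theta_m\}.\tag{6}
$$

If $m=n$, then $|D_\tau|=\nabla_n\le4$. There are at most $5d$ such values of $\tau$, and by (6) they contribute the first sum in the lemma.

If $m<n$, then (5), (6) and the growth condition on the thresholds give
$$
|D_\tau|\le\Big(2+\frac4{\sqrt2-1}\Big)\frac{\theta_m}{2^m}\le\frac{12\,\theta_m}{2^m}.
$$
Charge $\tau$ to a near bad window $J$ of level $m+1$. Since $\theta_m\le\theta_{m+1}<A_J^*<2^{m+2}$, we have $|D_\tau|\le48$, and so $|Z|\le240d$. A bad window of level $\ell$ is charged at most $2^{\ell+1}$ times, each time with $D_\tau^2\le(24\,\theta_\ell2^{-\ell})^2$. This gives the second sum.

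Unbiasedness is Lemma 2, and the fair coin gives each action probability $1/2$ on each round. ∎

## 4 Analysis

For each duel, define its *variance* and its *gain* by
$$
v=\frac{\mathbb E[Z^2\mid\mathcal F]}d,\qquad g=\frac{\mathbb E[\Delta_I^2+\mathcal E/\lambda\mid\mathcal F]}{8d},
$$
where $Z$ is the value that the probe returns if it is run.

### 4.1 Gain Offsets Variance

**Lemma 4.** With any probe and against any adversary, the player of Fig. 1 makes at most $5T/B$ switches, and
$$
\mathbb E[R]\le\frac{3kB}\gamma+\frac{8T}B+\frac12\,\mathbb E\sum_{\rm duels}(72\gamma v-g).
$$

*Proof.* A block has at most one switch at its start, one at each end of $I$, and two inside $I$.

Condition on $L$ and on the history before a block. Let $\bar L$ be the vector of total losses in that block. A given round lies in the duel interval of the pair $(i,j)$, $i\neq j$, with probability $p_ip_j/3$. This expression is symmetric in $i$ and $j$. So if every duel incurred exactly $(x_I+y_I)/2$, the expected loss in the block would be $\langle p,\bar L\rangle$. The probe incurs this amount in expectation, and the bet is covered by Lemma 1. The expected loss over all complete blocks is thus at most
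$$
\mathbb E\sum_{\rm blocks}\langle p,\bar L\rangle+\frac T{8B}-\frac12\,\mathbb E\sum_{\rm duels}g.\tag{7}
$$

Under the same conditioning,
$$
\mathbb E[\hat\ell_j]=\sum_i\frac{p_ip_j}3\cdot\frac12\cdot\frac6{p_j}\big(\bar L(j)-\bar L(i)\big)=\bar L(j)-\langle p,\bar L\rangle.
$$
Hence $\langle p-u,\hat\ell\rangle$ has mean $\langle p-u,\bar L\rangle$ for every $u\in\mathcal P$ determined by $L$. Take $u$ to put weight $1-B^{-2}$ on the best action and to spread the rest uniformly. Its loss exceeds that of the best action by at most $T/B^2$.

The function $\Phi$ is the Bregman divergence of $-2\sum_a\sqrt{q_a}$. The optimality condition for the updated distribution $p'$ therefore gives
$$
\langle p-u,\hat\ell\rangle\le\frac{\Phi(u,p)-\Phi(u,p')}\eta+\Big[\langle p-p',\hat\ell\rangle-\frac{\Phi(p',p)}\eta\Big].
$$
Since the initial divergence is at most $2\sqrt k$, the first terms sum to at most $2kB/\gamma$.

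The bracket vanishes unless a probe is run. In that case, $\eta/\sqrt{p_j}\le\gamma/d$ by the choice of $d$, so $\eta\sqrt{p_j}\,|\hat\ell_j|\le1440\gamma\le\frac12$. Writing $w=\sqrt{p_j'}-\sqrt{p_j}$, the bracket is at most
$$
-2w\sqrt{p_j}\,\hat\ell_j-w^2\Big(\hat\ell_j+\frac1{\eta\sqrt{p_j}}\Big)\le\frac{\eta p_j^{3/2}\hat\ell_j^2}{1+\eta\sqrt{p_j}\,\hat\ell_j}\le\frac{72\gamma Z^2}d.
$$
A duel runs the probe with probability $1/2$. Combining these bounds with (7), the switching costs, and the fewer than $B$ leftover rounds proves the lemma. ∎

### 4.2 Surprises Require Gaps or Shared Bits

Let $\mathrm{MI}$ denote mutual information in nats. For each duel, let
$$
\iota=\mathrm{MI}(S;x)+\mathrm{MI}(S;y),
$$
computed under the conditional law given $\mathcal F$.

**Lemma 5.** Given $S$ and any history of the player, the loss sequences of the $k$ actions are independent. If the player uses the multi-scale probe, then $\mathbb E\sum_{\rm duels}\iota\le10H$.

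*Proof.* The first claim follows by induction over the rounds. The player's coins are independent of $(S,L)$. Each observation is a function of a single sequence, chosen on the basis of the history and the coins. Conditioning a product law on a function of one factor leaves a product law.

In a duel, with probability at least $\frac12\cdot\frac12\cdot\frac25$, the player runs the probe, tosses heads, draws $\tau\ge d$, and sees all of $x$. On the corresponding event for tails it sees all of $y$. These events are disjoint and depend only on fresh coins. So, given $\mathcal F$, the transcript of the block carries at least $\iota/10$ nats about $S$. By the chain rule, the expected total over all blocks is at most the entropy of $S$. ∎

We now specify the predictors. Under the law given $\mathcal F$, let $P_J$ be the function that maps $(x_t)_{t<\min J}$ to a conditional median of $y_J$. Thus we predict the loss of one action by the median loss of the *other*. The next lemma says that when this prediction fails, either the two actions differ or the player learns about the seed.

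**Lemma 6.** Under the law given $\mathcal F$, there are numbers $\iota_J\ge0$, with $\sum_{J\in\mathcal J_\ell}\iota_J\le2\iota$ for each $\ell$, such that
$$
\mathbb P(A_J^*>2u)\le5\,\mathbb P(\Delta_J^*>u)+4\iota_J\qquad\text{for all }u>0.
$$

*Proof.* Let $\iota_J=\mathrm{MI}\big(S;(x_t)_{t\in J}\mid(x_t)_{t<\min J}\big)$. Each level splits into two families of disjoint windows, so the chain rule gives the bound on the sum.

Condition further on $(x_t)_{t<\min J}$. Let $\pi$ be the joint law of $(x_J,y_J)$, let $\pi'$ be the product of its marginals, and let $E=\{|x_J-y_J|>u\}$. Since $P_J(x)$ is a median of $y_J$,
$$
\pi\big(|x_J-P_J(x)|>u\big)\le2\pi'(E).
$$
Squared Hellinger distance is bounded by relative entropy, so
$$
\big(\sqrt{\pi'(E)}-\sqrt{\pi(E)}\big)^2\le\mathrm{KL}(\pi\,\|\,\pi')=\mathrm{MI}(x_J;y_J)\le\mathrm{MI}(x_J;S).
$$
The last step is data processing, since $x_J$ and $y_J$ are still independent given $S$. Thus $\pi'(E)\le2\pi(E)+2\,\mathrm{MI}(x_J;S)$. Removing the extra conditioning yields
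$$
\mathbb P\big(|x_J-P_J(x)|>u\big)\le4\,\mathbb P(|\Delta_J|>u)+4\iota_J.
$$
The lemma follows from (4) and $|\Delta_J|\le\Delta_J^*$. ∎

### 4.3 Regret Upper Bounds

Below, $c$ denotes a sufficiently small absolute constant. When proving a bound $\mathbb E[R]\lesssim U$ we may assume $U\le T$, since a player who never changes action has regret at most $T+1$.

*Proof of the upper bound in Theorem 1.* Here a simpler probe suffices. Let $m=\mathbb E[x_I\mid\mathcal F]$. By a fair coin, either play $j$ throughout $I$ and return $2(y_I-m)$, or play $i$ throughout and return $-2(x_I-m)$. This satisfies Definition 1.

By Lemma 5, $x_I$ and $y_I$ are independent given $\mathcal F$. So $(x_I-m)(y_I-m)$ has conditional mean zero, and
$$
v=\frac2d\,\mathbb E\big[(x_I-m)^2+(y_I-m)^2\mid\mathcal F\big]=\frac2d\,\mathbb E[\Delta_I^2\mid\mathcal F]\le16g.
$$
With $\gamma=1/3000$, Lemma 4 gives
$$
\mathbb E[R]\lesssim kB+T/B.\tag{8}
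$$
Let $B$ be the largest power of two not exceeding $\sqrt{T/k}$. ∎

*Proof of Theorem 2.* Fix $\theta\in[1,B]$. In a duel of length $d$, use the multi-scale probe with all thresholds equal to $\vartheta=\min\{\theta,d\}$. By (4), bad windows occur only at levels with $2^{\ell+1}>\vartheta$, and level $n$ satisfies this inequality too. With expectations taken given $\mathcal F$, Lemma 3 implies
$$
\frac{\mathbb E[Z^2]}d\lesssim\sum_{\ell:\ 2^{\ell+1}>\vartheta}2^{-\ell}\sum_{J\in\mathcal J_\ell}\mathbb E\min\{A_J^*,\vartheta\}^2.
$$
Integrating the tail bound of Lemma 6 gives
$$
\mathbb E\min\{A_J^*,\vartheta\}^2\le20\,\mathbb E(\Delta_J^*)^2+4\vartheta^2\iota_J.
$$

Any suffix of $J\cap I$ is a disjoint union of at most $2\lambda$ dyadic intervals. By Cauchy–Schwarz, $(\Delta_J^*)^2\le2\lambda\sum_{K\subseteq J}\Delta_K^2$. Each $K$ lies in at most two windows of a given level, so $\sum_{J\in\mathcal J_\ell}(\Delta_J^*)^2\le4\lambda\mathcal E$.

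The weights $2^{-\ell}$ above sum to at most $4/\vartheta$, and $\theta d/B\le\vartheta\le\theta$. Therefore
$$
v\lesssim\frac{\lambda\,\mathbb E[\mathcal E\mid\mathcal F]}\vartheta+\vartheta\iota\lesssim\frac{\lambda^2B}\theta\,g+\theta\iota.
$$
With $\gamma=c\theta/(\lambda^2B)$, the gain absorbs the first term. Lemmas 4 and 5 now give
$$
\mathbb E[R]\lesssim\frac{\lambda^2kB^2}\theta+\frac TB+\frac{\theta^2H}{\lambda^2B}.
$$
Choose $\theta=\min\{B,\lambda\sqrt{T/H}\}$, with $\theta=B$ if $H=0$. Then
$$
\mathbb E[R]\lesssim\lambda^2kB+\lambda kB^2\sqrt{H/T}+T/B.
$$
Let $U$ be the bound in the theorem, and let $B$ be the largest power of two not exceeding $T/U$. Since $U^2\ge\lambda^2kT$ and $U^3\ge\lambda kT^{3/2}H^{1/2}$, each term is at most $2U$. ∎

*Proof of the upper bound in Theorem 3.* Let $\kappa=4\sqrt\lambda$, and use the multi-scale probe with $\theta_\ell=8\kappa2^{\ell/2}$. Let $\Gamma$ be the event that, for all $i,j$ and all intervals $K\subseteq[T]$,
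$$
\Big|\sum_{t\in K}\big(L_t(j)-L_t(i)\big)-|K|(\mu_j-\mu_i)\Big|\le\kappa\sqrt{|K|}.
$$
By the Azuma–Hoeffding inequality and a union bound, $\mathbb P(\Gamma^c)\le T^4e^{-\kappa^2/2}\le T^{-4}$.

In a duel, let $N$ count the windows $J\in\mathcal J_\ell$, over all levels, with $\Delta_J^*>\theta_\ell/2$. At most $2d/2^\ell$ windows of level $\ell$ meet $I$, so $N\le4d$. Lemmas 3 and 6 give
$$
v\lesssim\kappa^2\big(1+\mathbb E[N\mid\mathcal F]+\lambda\iota\big).
$$

Put $\delta=|\mu_j-\mu_i|$. On $\Gamma$ we have $\Delta_J^*\le2^{\ell+1}\delta+\kappa2^{(\ell+1)/2}$, so only levels with $2^{-\ell}<\delta^2/\kappa^2$ contribute to $N$. We also have $d\delta\le|\Delta_I|+\kappa\sqrt d$. Hence, on $\Gamma$,
$$
\kappa^2N\le4d\delta^2\le8\Delta_I^2/d+8\kappa^2.
$$
It follows that
$$
v\lesssim g+\lambda+\lambda^2\iota+\lambda d\,\mathbb P(\Gamma^c\mid\mathcal F).
$$
The last term has expected sum at most $\lambda T^{-3}$ over all duels. For $\gamma\le c/\lambda$, Lemmas 4 and 5 thus give
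$$
\mathbb E[R]\lesssim kB/\gamma+T/B+\gamma\lambda^2H.
$$
Let $U=\sqrt{\lambda kT}+(\lambda^2kHT)^{1/3}$. Take $\gamma=ckT/U^2\le c/\lambda$, and let $B$ be the largest power of two not exceeding $T/U$. Each term is then $O(U)$. ∎

### 4.4 Regret Lower Bounds

We now prove the lower bounds in Theorems 1 and 3. It suffices to consider deterministic players. Let $N_i$ be the number of rounds on which action $i$ is played.

We use two standard facts. First, two coins whose biases lie in $[\frac14,\frac34]$ and differ by at most $\epsilon$ have relative entropy at most $6\epsilon^2$. Second, for disjoint events $F_1,\dots,F_k$ and laws $\mathcal Q_0,\dots,\mathcal Q_k$, Pinsker's inequality and concavity give
$$
\frac1k\sum_{i=1}^k\mathcal Q_i(F_i)\le\frac1k+\sqrt{\frac1{2k}\sum_{i=1}^k\mathrm{KL}(\mathcal Q_0\,\|\,\mathcal Q_i)}.\tag{9}
$$

**No shared bits.** We adapt the construction of Auer et al. (2002). Let $\epsilon=\frac18\sqrt{k/T}$, and declare each action *special* independently with probability $1/k$. The losses are independent coins, with bias $\frac12-\epsilon$ for special actions and $\frac12$ for the others. This adversary has independent actions and fixed gaps. Given any set of special actions, the expected regret is nonnegative.

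With probability at least $1/e$ there is exactly one special action, and it is uniformly distributed. Let $\mathcal Q_i$ be the law of the observations when only $i$ is special, and $\mathcal Q_0$ the law when none is. Then $\mathrm{KL}(\mathcal Q_0\|\mathcal Q_i)\le6\epsilon^2\,\mathbb E_{\mathcal Q_0}[N_i]$. For $F_i=\{N_i>T/2\}$, the right side of (9) is at most $3/4$. Hence
$$
V(0)\ge V_{\rm gap}(0)\ge\frac{\epsilon T}{8e}\gtrsim\sqrt{kT}.
$$
This completes Theorem 1. It also gives the lower bound of Theorem 3 when $H<5\lambda$.

**$H$ shared bits.** Suppose $5\lambda\le H\le T$. We run the construction of Dekel et al. on a slower clock. Let $h=\lfloor H/(5\lambda)\rfloor$ and $b=\lceil T/h\rceil$, and assign round $t$ to *segment* $\lceil t/b\rceil$.

The multi-scale random walk is defined by $W_0=0$ and $W_s=W_{\rho(s)}+\xi_s$ for $s\in[h]$. Here $\rho(s)$ is $s$ minus the largest power of two dividing $s$, and the $\xi_s$ are independent $N(0,\sigma^2)$ variables. By Lemma 2 of Dekel et al. (2014), each $W_s$ is a sum of at most $\lambda$ increments, and for each $u$ at most $\lambda$ indices $s$ satisfy $\rho(s)<u\le s$. Set
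$$
\sigma=\frac1{20\lambda},\qquad\beta=200\lambda^3+6b,\qquad\epsilon=\Big(\frac k{16\beta T}\Big)^{1/3}\le\frac18.
$$

Let $\widetilde W_s$ be $W_s$ projected onto $[-\frac18,\frac18]$ and rounded toward zero to a multiple of $T^{-4}$. Draw $\chi\in[k]$ uniformly. Given $S=(\chi,\widetilde W_{1:h})$, the losses are independent coins, and action $i$ has bias $\frac12+\widetilde W_s-\epsilon\mathbf 1_{i=\chi}$ in segment $s$. This adversary has fixed gaps, and $S$ has at most $\lambda+4h\lambda\le H$ bits of entropy.

Consider also an *ideal* adversary, whose biases are $\frac12+W_s-\epsilon\mathbf 1_{i=\chi}$ projected onto $[\frac14,\frac34]$. The Gaussian tail bound gives $\mathbb P(\max_s|W_s|>\frac18)\le2Te^{-3\lambda}\le T^{-2}$. Outside this event, corresponding biases differ by at most $T^{-4}$. So the two adversaries can be coupled, with the same $\chi$, to produce the same table except with probability $2T^{-2}\le\frac18$.

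Play against the ideal adversary, and halt the game if the player attempts more than $\epsilon T$ switches. Let $M_i$ count the switches to or from $i$ in the halted game, so that $\sum_iM_i\le2\epsilon T$. Let $a_s$ be the first action in segment $s$, with $a_0=0$. As soon as $a_s$ is chosen, append $Y_s=W_s-\epsilon\mathbf 1_{a_s=\chi}$ to the transcript, and put $Y_0=0$. Let $\mathcal Q_i$ be the law of the transcript given $\chi=i$, and let $\mathcal Q_0$ be its law when no action receives the advantage $\epsilon$. The chain rule for $\mathrm{KL}(\mathcal Q_0\|\mathcal Q_i)$ has two kinds of terms.

- Given the past, $Y_s$ is Gaussian with variance $\sigma^2$. Its mean is $Y_{\rho(s)}$ under $\mathcal Q_0$, and $Y_{\rho(s)}-\epsilon(\mathbf 1_{a_s=i}-\mathbf 1_{a_{\rho(s)}=i})$ under $\mathcal Q_i$. The means differ only if $\mathbf 1_{a_u=i}\ne\mathbf 1_{a_{u-1}=i}$ for some $u$ with $\rho(s)<u\le s$. There are at most $M_i$ such indices $u$, and hence at most $\lambda M_i$ such indices $s$. Each contributes $\epsilon^2/(2\sigma^2)=200\lambda^2\epsilon^2$.

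- Given the past, the loss observed on a round $t$ of segment $s$ is a coin. Its bias is the same under both laws unless $\mathbf 1_{X_t=i}\ne\mathbf 1_{a_s=i}$. There are at most $bM_i$ such rounds, and each contributes at most $6\epsilon^2$.

Therefore $\mathrm{KL}(\mathcal Q_0\|\mathcal Q_i)\le\beta\epsilon^2\,\mathbb E_{\mathcal Q_0}[M_i]$. Let $F_i$ be the event that the game is not halted and $N_i>T/2$. By (9), $F_\chi$ has probability at most $\frac12+\sqrt{\beta\epsilon^3T/k}=\frac34$. Against the actual adversary its probability is thus at most $\frac78$.

Let $M$ be the number of switches in the full game. Outside $F_\chi$ we have $\epsilon(T-N_\chi)+M\ge\epsilon T/2$, so
$$
\mathbb E[R]\ge\mathbb E[\epsilon(T-N_\chi)+M]\ge\frac{\epsilon T}{16}.
$$
Finally, $b\le20\lambda T/H$ gives $\beta\lesssim\lambda^3T/H$. Hence $\epsilon T\gtrsim(kHT)^{1/3}/\lambda$, which completes Theorem 3. ∎

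## 5 Extensions and Implications

### 5.1 Hard Families Are Exponentially Large

The player does not need a prior. A list of candidate adversaries is enough.

**Corollary 1.** For any $N$ adversaries, each with independent actions, there is a single player whose expected regret against every one of them is at most $V(\log_2N)+1$.

*Proof.* Every mixture of the $N$ adversaries shares $\log_2N$ bits, with the index as its seed. The vectors of expected regrets achievable by randomized players form a bounded convex subset of $\mathbb R^N$. Apply the minimax theorem to its closure and the simplex of mixtures. ∎

Deterministic tables are a special case. Suppose $k\le T^{1-\Omega(1)}$, and suppose a family of tables contains, for every player, a table that forces expected regret $\widetilde\Omega(k^{1/3}T^{2/3})$. By Theorem 2, the family has $2^{\widetilde\Omega(T)}$ members. In this sense the multi-scale random walk cannot be substantially derandomized. The statement is information-theoretic: our player computes conditional medians, and we make no claim about its running time.

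### 5.2 Tradeoff between Loss and Switches

Dekel et al. show that, for constant $k$, a player with $\widetilde O(\sqrt T)$ regret on all tables can be forced to switch $\widetilde\Omega(T)$ times. More generally, the minimax regret with a budget of $M$ free switches is $\widetilde\Theta(T\sqrt{k/M})$ for $k\le M\le T$ (Altschuler and Talwar, 2018). Independence changes this tradeoff.

**Corollary 2.** Suppose the actions are independent.

1. For every $M\ge10$, some player makes at most $M$ switches and has expected regret $O(\sqrt{kT}+kT/M)$.
2. If a switch costs $C\in[1,T]$, some player has expected regret $O(\sqrt{CkT})$.

*Proof.* For the first claim, apply (8) with $B$ the smallest power of two that is at least $\max\{5T/M,\sqrt{T/k}\}$. For the second, (8) and the switch count in Lemma 4 give regret $O(kB+CT/B)$. Take $B$ to be the largest power of two not exceeding $\sqrt{CT/k}$. ∎

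## 6 Summary

We showed that the extra difficulty created by switching costs comes from hidden randomness common to the actions. With none, the regret is $\Theta(\sqrt{kT})$, and forcing the rate $T^{2/3}$ takes $\widetilde\Theta(T)$ shared bits. With fixed gaps, $H$ shared bits are worth $\widetilde\Theta(\sqrt{kT}+(kHT)^{1/3})$ regret. The upper bounds rest on one dichotomy: an unexpected movement in the losses either separates two actions, in which case a bet profits from it, or reveals part of the seed. Whether the rate of Theorem 3 holds without fixed gaps remains open.
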